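# A 3.72-Approximation for Unrooted Stochastic Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *two-stage stochastic Steiner tree* problem, edges may be bought at their base price while the terminal set is still random, or at $\sigma$ times that price after it is revealed. We study the *unrooted* version, where the possible terminal sets need not have a vertex in common. Gupta and Pál obtained a 12.6-approximation for it. Fleischer, Könemann, Leonardi and Schäfer lowered the ratio to 6, which to our knowledge is the best previous bound.

We give a randomized 3.72-approximation for a fixed inflation factor $\sigma$ common to all edges. The algorithm needs only a sampling oracle for the distribution, and its expected running time is polynomial in $\sigma$ and the size of the graph. It yields the same ratio for Multicommodity Rent-or-Buy, improving on the ratio 5 of Fleischer et al. In the same model, our method also gives a 5.2-approximation for the more general stochastic Steiner *forest* problem.

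## 1 Introduction

A network planner who builds early pays low prices, but may build links that nobody uses. A planner who waits learns the demand, but pays a premium. Two-stage stochastic optimization asks for the best compromise between the two.

An instance of our problem consists of an undirected graph $G=(V,E)$ with edge costs $c_e$, an inflation factor $\sigma>0$ (the interesting case is $\sigma>1$), and a random *group* of terminals $\Gamma\subseteq V$. A solution has two parts.

- The first stage buys a set $A^0$ of edges before $\Gamma$ is observed.
- The second stage observes $\Gamma=g$ and buys a set $A^1(g)$ such that $g$ lies in one component of $A^0\cup A^1(g)$.

With $c(A)=\sum_{e\in A}c_e$, the cost of the solution is

$$c(A^0)+\sigma\,\mathbf E[c(A^1(\Gamma))]. \tag{1.1}$$

We write $\mathsf{OPT}$ for the minimum of (1.1). For a randomized algorithm, the cost is also averaged over its samples and coins.

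**Our results.** We prove the following.

**Theorem 1.** *The unrooted two-stage stochastic Steiner tree problem with a fixed, uniform inflation factor $\sigma$ has a randomized $3.72$-approximation algorithm in the sampling oracle model. It uses $O(\sigma)$ samples in expectation, and its expected running time is polynomial in $\sigma$ and the size of $G$.*

Section 5 gives two extensions. In the second, stochastic Steiner forest, the revealed demand is a set of terminal pairs, each of which must be connected.

**Theorem 2.** *(a) Multicommodity Rent-or-Buy has a randomized $3.72$-approximation algorithm with expected polynomial running time.*

*(b) Two-stage stochastic Steiner forest has a randomized $5.2$-approximation algorithm, in the model and with the resource bounds of Theorem 1.*

**A note on the model.** The distribution of $\Gamma$ is arbitrary, and we access it only through independent samples. The factor $\sigma$ is known and depends on neither the edge nor the group. We count a draw from one of the explicit distributions in Figure 1.1 as an elementary operation.

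**Related work.** Gupta, Pál, Ravi and Sinha [1] introduced boosted sampling, which buys a solution for about $\sigma$ samples and augments it in the second stage. They applied it to the rooted problem, for which we claim no improvement. Gupta and Pál [2] removed the root and obtained the ratio 12.6, building on the strict cost shares of [3].

The closest work to ours is that of Fleischer et al. [4]. They showed that the primal-dual Steiner forest algorithm [5, 6] has cost shares that are 3-strict for pairs and 4-strict for groups. This gives ratio 5 for Multicommodity Rent-or-Buy and ratio 6 for our problem. They also proved a limit of 4.67 for that approach. Our algorithm and analysis go outside it.

For stochastic Steiner forest, Gupta and Kumar [7, 8] gave constant-factor approximations with large constants. Deterministic Steiner forest now has approximation ratios below 2 [9, 10], but we do not use those algorithms.

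We borrow several ideas. Timed moat growing and cost shares based on lonely moats come from [2, 3]. Giving each edge two witnesses is due to Fleischer et al. [4], and we prove the version we need. The width of a forest is used as a potential in [8], and cost plus width is the potential of Groß et al. [11]. Our stopping distribution is the one from randomized ski rental [12]. Eisenbrand et al. [13] tune the sampling rate after charging the shared part of the optimum at a discount. We do likewise, by a different argument. Theorem 2(b) uses the stopping times of Könemann et al. [14].

**The Sample-and-Insert framework.** The algorithm is shown in Figure 1.1. Its subroutines are defined in Section 3.

> 1. *Sampling.* Let $\lambda=(1+\exp(-2))/2$. Draw a list $\mathcal D$ of samples whose length is Poisson with mean $\lambda\sigma$, and compute its primal-dual forest $F_{\mathcal D}$. With probability $p=0.359$ execute Step 2, and otherwise execute Step 3.
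> 2. *Direct strategy.* Buy $F_{\mathcal D}$ in the first stage. When $g$ is revealed, buy $\mathsf{Aug}(\mathcal D,g)$.
> 3. *Insertion strategy.* Pick $s\in[0,1/3]$ with density proportional to $\exp(s)$, and pick $J$ Poisson with mean $\sigma s$. Insert $J$ fresh samples into $F_{\mathcal D}$ one at a time, and buy the result in the first stage. When $g$ is revealed, insert it too and buy the new edges.

**Fig. 1.1.** Algorithm Sample-and-Insert

Without a root, the first stage builds many trees, and the second stage may have to pay for joining them. However, a primal-dual forest is cheaper than twice its dual by at least its *width*, a sum with one term per tree. This saving can pay for joining the trees, but only once, whereas second-stage purchases are multiplied by $\sigma$. A random number of insertions spreads the one payment over many groups, of which only the last is real.

The insertion strategy is therefore good when the width is small. A separate counting argument shows that the direct strategy is good when the width is large. The probability $p$ is chosen to eliminate the width from the combined bound.

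Section 2 analyzes random stopping. Section 3 defines the algorithms and derives Theorem 1 from a strictness inequality, which is proved in Section 4.

## 2 Notation and preliminaries

We assume that $G$ is connected and, after contracting edges of cost zero, that all costs are positive. The *components* of an edge set $A$ are those of $(V,A)$, including isolated vertices. The graph $G/A$ is obtained by contracting them, and we view its vertex sets as subsets of $V$. An edge *leaves* a set $C$ if exactly one of its ends is in $C$. A set $C$ *separates* a group $g$ if $g$ meets both $C$ and its complement.

A *list* $\mathcal D$ is a finite multiset of groups, in which equal groups count as different members. A *sample of rate $x$* is a list of $N$ independent draws of $\Gamma$, where $N$ is Poisson with mean $x\sigma$. For such a sample, an independent draw $\Gamma$, and any function $H\ge0$,

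$$\mathbf E\sum_{g\in\mathcal D}H(\mathcal D,g)=x\sigma\,\mathbf E[H(\mathcal D+\Gamma,\Gamma)]. \tag{2.1}$$

This follows from symmetry and the identity $n\Pr[N=n]=x\sigma\Pr[N=n-1]$.

A *time vector* is a function $t:V\to\mathbb R_{\ge0}$, and $t\vee r$ is the coordinatewise maximum of two such vectors. A contracted vertex receives the largest time of its members. An empty maximum is zero.

**Definition 1.** *The* width *of an edge set $A$ with respect to $t$ is*

$$w_t(A)=2\sum_{U}\max_{v\in U}t(v),$$

*where $U$ ranges over the components of $A$.*

Equivalently, $w_t(A)=2\int_0^\infty k(\tau)\,d\tau$, where $k(\tau)$ counts the components containing a vertex with $t(v)>\tau$.

Consider a procedure that starts in a random state with an edge set $A_0$ and receives fresh independent draws $\Gamma_1,\Gamma_2,\dots$. On receiving $\Gamma_j$, it enlarges $A_{j-1}$ to a set $A_j$ that connects $\Gamma_j$. Let $\phi(s)=\mathbf E[c(A_J)]$, where $J$ is an independent Poisson variable of mean $\sigma s$.

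**Lemma 1.** *Fix $u>0$ and put $\eta=1/(1-\exp(-u))$. Choose $s\in[0,u]$ with density proportional to $\exp(s)$, and then choose $J$ as above. Buy $A_J$ in the first stage, and treat the real demand as $\Gamma_{J+1}$. The expected cost of this solution is*

$$\phi(0)+\eta\,(\phi(u)-\phi(0)).$$

*Proof.* The numbers $\mathbf E[c(A_j)]$ are bounded, so we may differentiate the Poisson series term by term. This gives $\phi'(s)=\sigma\,\mathbf E[c(A_{J+1})-c(A_J)]$. The cost for a given $s$ is thus $\phi(s)+\phi'(s)$, and its average is

$$\int_0^u\frac{\exp(s)\,(\phi(s)+\phi'(s))}{\exp(u)-1}\,ds=\frac{\exp(u)\phi(u)-\phi(0)}{\exp(u)-1}.$$

This equals the stated expression. $\square$

## 3 The Algorithms and the Cost Shares

We first describe moat growing in a form that handles ties and shared terminals. Lemmas 2–5 are variants of familiar facts [2, 3, 5, 6], and are proved in Appendix A.

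**The process $\mathsf{Timed}(G,t)$.** Each vertex has a *load* $d_v(\tau)$, which is zero at time $\tau=0$. An edge $vv'$ is *tight* when $d_v+d_{v'}\ge c_{vv'}$. The *clusters* at time $\tau$ are the components of the tight edges. A vertex is *active* if $t(v)>\tau$, and a cluster is active if it contains an active vertex. The loads of all vertices in active clusters grow at unit rate, and the other loads stay fixed. The *total growth* $Y(G,t)$ is the integral over time of the number of active clusters.

An *event* occurs when an edge becomes tight or a vertex stops being active. There are at most $|E|+|V|$ events. Clusters and their activity do not change from one event until the next.

Let $\theta(e)>0$ be the time when $e$ becomes tight. Order the edges that ever become tight by $\theta$, breaking ties by a fixed order on $E$. Let $M$ be the forest that Kruskal's algorithm selects in this order. While $v$ and $v'$ are in different clusters, $d_v+d_{v'}$ grows at a rate equal to the number of active clusters that $vv'$ leaves. Hence

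$$\int_0^\infty\#\{\text{active clusters that } e \text{ leaves at time }\tau\}\,d\tau\le c_e,\quad\text{with equality if } e\in M. \tag{3.1}$$

**Lemma 2.** *Let $t\le t'$ and $A\subseteq E$. At every time, each cluster of $\mathsf{Timed}(G,t)$ is contained in a cluster of $\mathsf{Timed}(G/A,t')$.*

**The forest.** The *sides* of $e\in M$ are the two components that Kruskal's algorithm joins when it selects $e$. Thus $e$ is the first edge in the order to leave either of its sides. A side is *dead* if all its vertices have $t(v)<\theta(e)$. At most one side is dead, because some end of $e$ was gaining load just before time $\theta(e)$. We denote a dead side by $K(e)$. If there is none, we call $e$ a *link*.

An edge $e'\in M$ *forces* a different edge $e\in M$ if $e$ has a dead side and $e'$ leaves $K(e)$. In that case $e$ precedes $e'$. The *closure* $\mathrm{cl}(f)$ of a link $f$ consists of $f$ and all edges obtained from it by repeated forcing. For $s\in[0,\infty]$, let

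$$F[s]=\bigcup\{\mathrm{cl}(f): f\text{ is a link and }\theta(f)\le s\}.$$

The process outputs the forest $F=F[\infty]$.

A *merge set* is either a singleton, born at time $0$, or the union of the sides of some $e\in M$, born at time $\theta(e)$. All sides and all clusters are merge sets. Let $C$ be a merge set born at time $b\le s$. An *$s$-port* of $C$ is a vertex $v\in C$ that either has $t(v)\ge b$ or is an end of an edge of $F[s]$ leaving $C$.

**Lemma 3.** *The $s$-ports of a merge set $C$ born by time $s$ are connected to one another by edges of $F[s]$ inside $C$.*

**Lemma 4.** *(a) If $v$ and $v'$ share a cluster at a time $s\le\min(t(v),t(v'))$, then $F[s]$ connects them.*

*(b) $c(F)+w_t(F)\le 2Y(G,t)$.*

**The process $\mathsf{GW}(\mathcal D)$.** Run the same process, but call a cluster active when it separates a member of $\mathcal D$. Let $\tau_g=\tau_g(\mathcal D)$ be the first time at which $g$ lies in one cluster, and put

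$$t_{\mathcal D}(v)=\max\{\tau_g: g\in\mathcal D,\ v\in g\}.$$

A cluster separates $g$ at time $\tau$ exactly when it meets $g$ and $\tau<\tau_g$. So $\mathsf{GW}(\mathcal D)$ is the same process as $\mathsf{Timed}(G,t_{\mathcal D})$. Write $F_{\mathcal D}$ for its forest, $Y(\mathcal D)$ for its total growth, and $W(\mathcal D)=w_{t_{\mathcal D}}(F_{\mathcal D})$ for the width. By Lemma 4, $F[\tau_g]$ connects $g$ for each $g\in\mathcal D$, and

$$c(F_{\mathcal D})\le 2Y(\mathcal D)-W(\mathcal D). \tag{3.2}$$

**Lemma 5.** *Let $g\in\mathcal D$, and use primes for $\mathsf{GW}(\mathcal D-g)$.*

*(a) For $\tau\le\tau_g$, we have $d'_v(\tau)\le d_v(\tau)$ for all $v$.*

*(b) For $\tau\le\tau_g$, every cluster of $\mathsf{GW}(\mathcal D)$ disjoint from $g$ is also a cluster of $\mathsf{GW}(\mathcal D-g)$ at that time.*

*(c) Every $h\in\mathcal D-g$ has $\tau'_h\ge\min(\tau_h,\tau_g)$.*

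**The cost shares $\xi$.** A cluster of $\mathsf{GW}(\mathcal D)$ is *lonely* if it separates exactly one member of $\mathcal D$. As in [2], the share $\xi(\mathcal D,g)$ is the integral over time of the number of lonely clusters that separate $g$. Put

$$\Lambda(\mathcal D)=\sum_{g\in\mathcal D}\xi(\mathcal D,g),$$

so that $\Lambda(\mathcal D)\le Y(\mathcal D)$. We bound $Y$ and $\Lambda$ together, which is stronger than bounding each separately.

**Lemma 6.** *If $\mathcal D$ is a sample of rate $\lambda=(1+\exp(-2))/2$, then $\mathbf E[Y(\mathcal D)+\Lambda(\mathcal D)]\le2\lambda\,\mathsf{OPT}$.*

*Proof.* Fix an optimal solution $(A^0,A^1)$. For each possible group $g$, fix a minimal tree $T_g\subseteq A^0\cup A^1(g)$ connecting $g$. Let $\mu_e=\sigma\Pr[e\in T_\Gamma]$. The optimum pays $c_e$ for an edge of $A^0$, and at least $\mu_ec_e$ for any other edge. Therefore

$$\mathsf{OPT}\ge\sum_e c_e\min(1,\mu_e).$$

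Let $N_e$ be the number of members $g\in\mathcal D$ with $e\in T_g$. Define the weight $a_e$ to be $0$ if $N_e=0$, to be $2$ if $N_e=1$, and to be $1$ if $N_e\ge2$. An active cluster separates a member of $\mathcal D$, so the edges leaving it have total weight at least 1.

For a lonely cluster $C$ the total weight is at least 2. This is clear if two edges of positive weight leave $C$. Suppose that only one does, say $e$, and let $h\in\mathcal D$ have $e\in T_h$. One component of $T_h-e$ lies inside $C$ and the other lies outside. Both contain terminals of $h$, by minimality, so $C$ separates $h$. Since $C$ is lonely, $N_e=1$ and $a_e=2$.

By (3.1), it follows that $Y(\mathcal D)+\Lambda(\mathcal D)\le\sum_e a_ec_e$. The variable $N_e$ is Poisson with mean $x=\lambda\mu_e$. Since $a_e\le2N_e$, we have $\mathbf E[a_e]\le2\lambda\mu_e$. Also,

$$\mathbf E[a_e]=1+(x-1)\exp(-x)\le1+\exp(-2)=2\lambda,$$

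because the maximum is attained at $x=2$. Hence $\mathbf E[a_e]\le2\lambda\min(1,\mu_e)$. $\square$

**The insertion algorithm.** A *state* is a pair $(A,t)$ consisting of an edge set and a time vector. Its *potential* is $c(A)+w_t(A)$. To *insert* a time vector $r$, compute the forest $A'$ of $\mathsf{Timed}(G/A,t\vee r)$ and move to the state $(A\cup A',t\vee r)$.

For time vectors $\bar t$ and $r$, consider the active clusters of $\mathsf{Timed}(G,\bar t\vee r)$ at time $\tau$ that contain no vertex with $\bar t(v)>\tau$. Let $\zeta(\bar t,r)$ be the integral of their number over time.

**Lemma 7.** *Insert $r$ into a state $(A,t)$, and let $\bar t\le t$.*

*(a) If $v$ and $v'$ share a cluster of $\mathsf{Timed}(G,\bar t\vee r)$ at a time $s\le\min(r(v),r(v'))$, then the new edge set connects them.*

*(b) The potential increases by at most $2\zeta(\bar t,r)$.*

*Proof.* Part (a) follows from Lemmas 2 and 4(a). For (b), Lemma 4(b) applied in $G/A$ gives

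$$c(A')+w_{t\vee r}(A\cup A')\le2Y(G/A,t\vee r).$$

Consider the active clusters of $\mathsf{Timed}(G/A,t\vee r)$ at time $\tau$. Those containing a vertex with $t(v)>\tau$ are no more numerous than the components of $A$ containing such a vertex. They contribute at most $w_t(A)/2$ to the total growth.

Any other active cluster contains a vertex $v$ with $r(v)>\tau$. By Lemma 2, it contains the cluster of $v$ in $\mathsf{Timed}(G,\bar t\vee r)$, and that cluster is counted by $\zeta$. Thus $2Y(G/A,t\vee r)\le w_t(A)+2\zeta(\bar t,r)$. $\square$

Step 3 of Figure 1.1 starts from the state $(F_{\mathcal D},t_{\mathcal D})$. To insert a *group* $g$, it computes $s_g=\tau_g(\mathcal D+g)$ and inserts the vector $r$ that equals $s_g$ on $g$ and zero elsewhere. Here $\mathcal D$ is always the list drawn in Step 1. Earlier insertions are not added to it.

**Corollary 1.** *Inserting a group $g$ connects it and raises the potential by at most $2\xi(\mathcal D+g,g)$.*

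*Proof.* Let

$$\bar t(v)=\max\{\min(\tau_h(\mathcal D+g),s_g): h\in\mathcal D,\ v\in h\}.$$

Lemma 5(c) gives $\bar t\le t_{\mathcal D}$, and the time vector of the current state is at least $t_{\mathcal D}$. Moreover, $\bar t\vee r=\min(t_{\mathcal D+g},s_g)$. So $\mathsf{Timed}(G,\bar t\vee r)$ agrees with $\mathsf{GW}(\mathcal D+g)$ up to time $s_g$ and then stops.

At a time $\tau<s_g$, a cluster contains a vertex with $\bar t(v)>\tau$ exactly when it separates a member of $\mathcal D$. Hence $\zeta(\bar t,r)=\xi(\mathcal D+g,g)$, and Lemma 7 gives both claims. $\square$

**The augmentation algorithm $\mathsf{Aug}(\mathcal D,g)$.** Run $\mathsf{GW}(\mathcal D+g)$ and take its forest $F[\tau_g]$. Starting from $F_{\mathcal D}$, scan the edges of $F[\tau_g]$ in their Kruskal order, and add each edge that joins two different current components. The result connects $g$. Return an inclusion-minimal subset of the added edges that connects $g$ together with $F_{\mathcal D}$.

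The next theorem, proved in Section 4, takes the place of strictness in [2, 4]. It bounds the sum of the augmentation costs rather than each one separately.

**Theorem 3.** *For every list $\mathcal D$ of groups,*

$$\sum_{g\in\mathcal D}c(\mathsf{Aug}(\mathcal D-g,g))\le2Y(\mathcal D)+\Lambda(\mathcal D)-2W(\mathcal D).$$

*Proof (Theorem 1).* Write $\bar Y,\bar\Lambda,\bar W$ for the expectations of $Y(\mathcal D),\Lambda(\mathcal D),W(\mathcal D)$. By (3.2), (2.1) and Theorem 3, the direct strategy costs at most

$$2\bar Y-\bar W+\frac{2\bar Y+\bar\Lambda-2\bar W}{\lambda}. \tag{3.3}$$

For the insertion strategy, use Lemma 1 with $u=1/3$. By (3.2), $\phi(0)\le2\bar Y-\bar W$. By Corollary 1 and (2.1), each insertion raises the expected potential by at most $2\bar\Lambda/(\lambda\sigma)$. The initial expected potential is $\phi(0)+\bar W$, and width is nonnegative. Hence $\phi(u)\le\phi(0)+\bar W+2u\bar\Lambda/\lambda$, and this strategy costs at most

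$$2\bar Y+(\eta-1)\bar W+\frac{2\eta}{3\lambda}\bar\Lambda. \tag{3.4}$$

Average (3.3) and (3.4) with weights $p=0.359$ and $1-p$. Here $\lambda=0.567667\ldots$ and $\eta=3.527726\ldots$. The coefficient of $\bar W$ is

$$(1-p)(\eta-1)-p(1+2/\lambda)<1.621-1.623<0.$$

The coefficients of $\bar Y$ and $\bar\Lambda$ are, respectively,

$$\frac{2\lambda+2p}{\lambda}<\frac{1.8534}{\lambda}\qquad\text{and}\qquad\frac{p+2(1-p)\eta/3}{\lambda}<\frac{1.8666}{\lambda}.$$

Since $\bar\Lambda\le\bar Y$, the expected cost is at most $1.86\,(\bar Y+\bar\Lambda)/\lambda$. By Lemma 6, this is at most $3.72\,\mathsf{OPT}$.

The algorithm draws at most $(\lambda+1/3)\sigma$ samples in expectation. Each insertion or augmentation needs at most two runs of moat growing, which gives the time bound. $\square$

## 4 Proving strictness on average

Fix $\mathcal D$. Throughout this section, $t$, $M$, $F$, $\theta$ and $\tau_g$ refer to $\mathsf{GW}(\mathcal D)$, and $P_g=\mathsf{Aug}(\mathcal D-g,g)$. Since $P_g\subseteq M$, equation (3.1) gives

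$$c(P_g)=\int_0^{\infty}\kappa_g(\tau)\,d\tau, \tag{4.1}$$

where $\kappa_g(\tau)$ counts the pairs $(e,C)$ such that $e\in P_g$ leaves the active cluster $C$ at time $\tau$. Every edge of $P_g$ is tight by time $\tau_g$, so $\kappa_g(\tau)=0$ for $\tau\ge\tau_g$.

We will bound $\sum_g\kappa_g(\tau)$ at each instant. The first step is to identify edges that survive the deletion of a group. The following lemma adapts the witness argument of [4] to our forest.

**Lemma 8.** *Each link $f$ can be assigned at most two members of $\mathcal D$, called its* witnesses, *so that the following holds for every $g\in\mathcal D$ with $\tau_g\ge\theta(f)$.*

*(a) If $g$ is a witness of $f$, then $\mathrm{cl}(f)$ lies in the component of $F[\tau_g]$ containing $g$.*

*(b) If $g$ is not a witness of $f$, then $\mathrm{cl}(f)\subseteq F_{\mathcal D-g}$.*

*Proof.* Let $f=x_1x_2$ and $s=\theta(f)$. Call $v$ a *survivor* if $t(v)\ge s$. Call an edge of $M$ *kept* if it precedes $f$ and at least one of its sides has no survivor. Induction along the Kruskal order gives two facts about each merge set formed before $f$ is selected.

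- If it has no survivor, all edges of $M$ inside it are kept.
- If it has a survivor, every component of the kept edges inside it contains exactly one survivor.

Both sides of $f$ contain survivors, because $f$ is a link. Let $Z_i$ be the component of the kept edges containing $x_i$, and let $o_i$ be its survivor. Choose $h_i\in\mathcal D$ with $o_i\in h_i$ and $\tau_{h_i}\ge s$. The witnesses of $f$ are $h_1$ and $h_2$, which may coincide.

(a) Suppose that $g=h_i$. Both $o_i$ and $x_i$ are $\tau_g$-ports of the same side of $f$. By Lemma 3, $f$ lies in the component of $F[\tau_g]$ containing $g$. If $e'\in\mathrm{cl}(f)$ forces $e$, then both edges have an end that is a $\tau_g$-port of $K(e)$, so they lie in the same component. This proves (a).

(b) Use primes for $\mathsf{GW}(\mathcal D-g)$, and let $Z=Z_1\cup Z_2$. All vertices of $g$ are survivors. Lemma 5(c) gives $\tau'_{h_i}\ge s$ for $i=1,2$. We first show that

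$$d'_z(\tau)=d_z(\tau)\qquad\text{for all } z\in Z \text{ and } \tau\le s. \tag{4.2}$$

We use induction over the events of the two runs. Suppose that equality holds at a time $\tau<s$. By Lemma 5(a), it suffices to show that if the cluster $C$ of $z\in Z_i$ is active, then so is the cluster of $z$ in the primed run.

If $C$ has no survivor, it is disjoint from $g$. By Lemma 5(b), it is then a cluster of the primed run, where it separates the same groups. If $C$ has a survivor, then $z$ is joined to a survivor by a path of kept edges that are tight at time $\tau$. This path lies in $Z_i$, so it ends at $o_i$. By the induction hypothesis, it is also tight in the primed run. There $o_i$ is active, since $\tau<s\le\tau'_{h_i}$. This proves (4.2).

By (4.2), the edge $f$ and the kept edges in $Z$ become tight at the same times in both runs. Let $e$ be one of these edges. By Lemma 5(a), any edge preceding $e$ in the primed order also precedes it in the original order. Therefore $e\in M'$, and its primed sides are subsets of its original sides. The primed sides of $f$ contain $Z_1$ and $Z_2$, and hence $o_1$ and $o_2$. So $f$ is a link of the primed run.

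It remains to show that forcing is preserved. We prove, by induction along forcing steps, that each edge of $\mathrm{cl}(f)$ has both ends in $Z$ and belongs to the primed closure of $f$. Suppose that $\hat e\in\mathrm{cl}(f)$ has these properties and forces $e$. Then $e$ precedes $f$, and $K(e)$ has no survivor. So $e$ and all edges of $M$ inside $K(e)$ are kept. They lie in $Z$, because $\hat e$ has an end in $K(e)$. By the preceding paragraph, $K(e)$ is a side of $e$ in the primed run as well.

Any group $h$ meeting $K(e)$ has $\tau_h<\theta(e)$. Its cluster at time $\tau_h$ is contained in $K(e)$, and is therefore disjoint from $g$. Lemma 5(b) gives $\tau'_h\le\tau_h<\theta(e)$. Thus $K(e)$ is also dead in the primed run, and $\hat e$ forces $e$ there too. $\square$

### 4.1 The tree bought for one group

Fix a time $\tau$. From now on, "cluster" means a cluster at this time. Call $g\in\mathcal D$ *unfinished* if $\tau<\tau_g$. For an unfinished $g$, define the *$g$-blocks* to be the components of

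$$F_{\mathcal D-g}\cup\{e\in F[\tau_g]:\theta(e)\le\tau\}.$$

By Lemma 3, the $\tau_g$-ports of a cluster all lie in one $g$-block. The active vertices of a cluster are among its ports, so every active cluster has a well-defined $g$-block.

Let $\mathcal C_g$ be the set of active clusters whose $\tau_g$-ports lie in the component of $F[\tau_g]$ containing $g$. *Mark* the $g$-blocks of these clusters, and let $m_g$ be the number of marked blocks. Every block meeting $g$ is marked, so $m_g\ge1$.

**Lemma 9.** *For every unfinished $g$, we have $\kappa_g(\tau)\le2(m_g-1)$.*

*Proof.* Only the edges of $P_g$ with $\theta(e)>\tau$ leave clusters, and we may assume that there is at least one. By the scanning rule of $\mathsf{Aug}$, these edges form a forest on the $g$-blocks. All other edges of $F_{\mathcal D-g}\cup P_g$ lie inside blocks. By the minimality of $P_g$, the forest is therefore a single tree (ignoring isolated blocks), and each of its leaves meets $g$. In particular, its leaves are marked.

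Since $P_g\subseteq F[\tau_g]\setminus F_{\mathcal D-g}$, Lemma 8 puts all of $P_g$ in the component of $F[\tau_g]$ containing $g$. So if $e\in P_g$ leaves an active cluster $C$, then $C\in\mathcal C_g$, and the end of $e$ in $C$ lies in a marked block. Thus $\kappa_g(\tau)$ is at most the total degree of the marked blocks in the tree. Unmarked blocks of the tree have degree at least 2, so this total is at most $2(m_g-1)$. $\square$

### 4.2 Counting the blocks

At the fixed time $\tau$, let $n$ be the number of active clusters and $\ell$ the number of lonely clusters. Let $k$ be the number of components of $F$ containing an active vertex. Our goal is

$$\sum_{g\text{ unfinished}}(m_g-1)\le n+\ell/2-2k. \tag{4.3}$$

**The incidence graph.** Let $I$ be the bipartite graph on the active clusters and the unfinished groups, in which a cluster is adjacent to the groups it meets. Each group has degree at least 2, and the clusters of degree 1 are exactly the lonely ones. Let $b$ be the number of components of $I$. For a group $g$ in a component $Q$, let $q_g$ be the number of components of $Q-g$.

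**Lemma 10.** $\sum_{g\text{ unfinished}}(q_g-1)\le n+\ell/2-2b$.

*Proof.* Consider a component $Q$ with $n_Q$ clusters, of which $\ell_Q$ are lonely. Fix a spanning tree of $Q$, and let $\deg$ denote degree in that tree. Then $q_g\le\deg(g)$. Every tree edge is incident to exactly one group, so $\sum_{g\in Q}(\deg(g)-1)=n_Q-1$.

If $Q$ is a tree, it has at least two leaves, and these are lonely clusters. Thus $\ell_Q\ge2$. Otherwise, some non-tree edge closes a cycle, and this cycle contains a group $h$ not incident to that edge. Two tree neighbors of $h$ remain connected in $Q-h$, so $q_h\le\deg(h)-1$. In both cases,

$$\sum_{g\in Q}(q_g-1)\le n_Q+\ell_Q/2-2.$$

Summing over $Q$ proves the lemma. $\square$

**Adding the later edges.** We next represent the edges of $F$ that are not yet tight as edges between active clusters. Let $C$ be an inactive cluster that some edge of $M$ leaves, and let $e_C$ be the first such edge. Then $C=K(e_C)$. Move along $e_C$ to the cluster $C'$ at its other end. If $C'$ is also inactive, then $e_{C'}$ strictly precedes $e_C$, since no edge has two dead sides. Repeating this step, we reach an active cluster, which we call $\rho(C)$. For an active cluster, put $\rho(C)=C$.

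For each $e\in F$ with $\theta(e)>\tau$, joining clusters $C$ and $C'$, create an *auxiliary edge* between $\rho(C)$ and $\rho(C')$. It may be a loop. Its *label* is the first link $f$ with $e\in\mathrm{cl}(f)$. Thus $e\in F[s]$ if and only if $\theta(f)\le s$.

Auxiliary edges have the following property.

> $(*)$ If an auxiliary edge has label $f$ and $s\ge\theta(f)$, then the $s$-ports of its two end clusters are connected in $\mathrm{cl}(f)\cup\{e\in F[s]:\theta(e)\le\tau\}$.

Indeed, if an edge of $\mathrm{cl}(f)$ leaves an inactive cluster $C$, then $e_C\in\mathrm{cl}(f)$. So both walks used to define the auxiliary edge lie in $\mathrm{cl}(f)$. Their edges meet each cluster at $s$-ports, which Lemma 3 connects inside that cluster.

Starting from $I$, scan the auxiliary edges in the order of their labels, and add each one that joins two different current components. Let $X$ be the set of added edges. Let $x_g$ be the number of edges of $X$ whose label has $g$ as a witness.

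The forest $F$ connects every group. Together with $(*)$ for $s=\infty$, this shows that the clusters in one component of $I+X$ have all their active vertices in one component of $F$. Hence $I+X$ has at least $k$ components, and $|X|\le b-k$. Each label has at most two witnesses, so

$$\sum_g x_g\le2(b-k). \tag{4.4}$$

**Lemma 11.** *For every unfinished $g$, we have $m_g\le q_g+x_g$.*

*Proof.* Let $X_g$ consist of the edges of $X$ whose labels are tight by time $\tau_g$. Under $\rho$, a path in $F[\tau_g]$ between two active clusters becomes a walk of auxiliary edges with such labels. By the scanning order, the ends of each edge of this walk are connected in $I+X_g$. So all of $\mathcal C_g$ lies in the component of $I+X_g$ containing the node $g$.

Delete the node $g$ from this component. At most $q_g$ parts remain, since all edges at $g$ belong to $I$. Then delete the edges of $X_g$ whose label has $g$ as a witness. At most $q_g+x_g$ parts remain.

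The clusters in any one part have the same $g$-block. For two clusters adjacent to a common group $h\ne g$, this holds because $F_{\mathcal D-g}$ connects $h$, and the vertices of $h$ are active and hence ports. For two clusters joined by a remaining edge of $X_g$, it follows from Lemma 8(b) and $(*)$ with $s=\tau_g$. Thus at most $q_g+x_g$ blocks are marked. $\square$

Lemmas 10 and 11 and inequality (4.4) give (4.3). With Lemma 9, we obtain

$$\sum_{g\in\mathcal D}\kappa_g(\tau)\le2n+\ell-4k.$$

The integrals of $n$, $\ell$ and $k$ over time are $Y(\mathcal D)$, $\Lambda(\mathcal D)$ and $W(\mathcal D)/2$, respectively. By (4.1), Theorem 3 follows. $\square$

## 5 Rent-or-buy and stochastic forests

**Multicommodity Rent-or-Buy.** An instance consists of pairs $\{a_i,b_i\}$ with demands $\delta_i>0$, and a buying factor $B>0$. The goal is to choose an edge set $A$ minimizing

$$B\,c(A)+\sum_i\delta_i\,\mathrm{dist}_{G/A}(a_i,b_i).$$

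*Proof (Theorem 2(a)).* Replace each demand by $\delta'_i=\min(\delta_i,B)$. This does not increase the optimum. Put $\sigma=\sum_i\delta'_i/B$, which is at most the number of pairs. Let $\Gamma$ be the $i$th pair with probability proportional to $\delta'_i$. With shortest-path recourse, the objective of the capped instance is $B$ times (1.1). Theorem 1 therefore gives a $3.72$-approximate set $A$ for the capped instance in expected polynomial time.

For each pair with $\delta_i>B$, also buy a shortest path between its ends in $G/A$. This costs no more than that pair's rent in the capped instance, and reduces its true rent to zero. $\square$

**Stochastic Steiner forest.** A scenario $g$ is now a set of pairs, and lists are multisets of scenarios. Identity (2.1) and Lemma 1 hold unchanged. Following [14], define

$$r_g(v)=\max\{\mathrm{dist}_G(a,b)/2:\{a,b\}\in g,\ v\in\{a,b\}\},\qquad r_{\mathcal D}=\bigvee_{g\in\mathcal D}r_g.$$

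The next lemma is due to Könemann et al. [14]. Appendix A contains a proof in our notation.

**Lemma 12.** *In $\mathsf{Timed}(G,r_{\mathcal D})$, each pair $\{a,b\}$ of each scenario in $\mathcal D$ lies in one cluster at time $\mathrm{dist}_G(a,b)/2$. Moreover, $Y(G,r_{\mathcal D})$ is at most the cost of any forest connecting all these pairs.*

*Proof (Theorem 2(b)).* Draw a sample $\mathcal D$ of rate $\nu=0.785$, and let $A_0$ be the forest of $\mathsf{Timed}(G,r_{\mathcal D})$. Start from the state $(A_0,r_{\mathcal D})$, and handle each further scenario $g$ by inserting $r_g$. Use the strategy of Lemma 1 with $u=1$.

The time vector of the state is always $r_{\mathcal D'}$, where $\mathcal D'$ lists all scenarios seen so far, including those of $\mathcal D$. By Lemmas 7 and 12, inserting $r_g$ connects the pairs of $g$ and raises the potential by at most $2\zeta(r_{\mathcal D'},r_g)$.

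Write $\mathsf{OPT}=O_1+O_2$ for the two terms of (1.1) in an optimal solution. Let $\mathcal D'$ be a sample of rate $x$. The optimal first stage and the recourse sets of the members of $\mathcal D'$ together connect all its pairs. Lemma 12 therefore gives

$$\mathbf E[Y(G,r_{\mathcal D'})]\le O_1+xO_2.$$

An active cluster of $\mathsf{Timed}(G,r_{\mathcal D'})$ is counted by $\zeta(r_{\mathcal D'-g},r_g)$ for at most one member $g$. So (2.1) yields

$$\sigma\,\mathbf E[\zeta(r_{\mathcal D'},r_\Gamma)]\le O_1/x+O_2.$$

Let $\psi(s)$ be the expected potential after a Poisson number of insertions with mean $\sigma s$. The scenarios seen by then form a sample of rate $\nu+s$. Using Lemma 4(b), and differentiating as in Lemma 1, we get

$$\psi(0)\le2(O_1+\nu O_2),\qquad\psi'(s)\le2\left(\frac{O_1}{\nu+s}+O_2\right).$$

Each component of $A_0$ with positive width connects a pair whose distance equals that width. Hence $w_{r_{\mathcal D}}(A_0)\le c(A_0)$, and so $\phi(0)\ge\psi(0)/2$. Also $\phi(1)\le\psi(1)$. By Lemma 1, the expected cost is

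$$\begin{aligned}\eta\,\phi(1)-(\eta-1)\phi(0)&\le\frac{\eta+1}{2}\,\psi(0)+\eta\,(\psi(1)-\psi(0))\\&\le\big(\eta+1+2\eta\ln(1+1/\nu)\big)\,O_1+\big((\eta+1)\nu+2\eta\big)\,O_2.\end{aligned}$$

Here $\eta=1.581976\ldots$, and the two coefficients are less than $5.182$ and $5.191$. The expected number of samples is at most $(\nu+1)\sigma$, and each insertion takes polynomial time. $\square$

## A Deferred Proofs

*Proof (Lemma 2).* We show that the load of each vertex in the first run is at most the load of its contracted vertex in the second. Suppose that this holds at time $\tau$. Then every tight edge of the first run is either contracted or tight in the second, so the clusters are nested as claimed. Since $t\le t'$, a cluster of the second run that contains an active cluster of the first is itself active. The load inequality therefore persists up to the next event of either run, and induction completes the proof. $\square$

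*Proof (Lemma 3).* We use induction on $|C|$. Singletons are trivial. Otherwise, $C$ is the union of the sides $C_1,C_2$ of an edge $e$ with $\theta(e)\le s$. An $s$-port of $C$ that lies in $C_i$ is also an $s$-port of $C_i$.

If $e\in F[s]$, its ends are $s$-ports of $C_1$ and $C_2$, and the claim follows by induction. If $e\notin F[s]$, then $e$ is not a link, so it has a dead side, say $C_2$. No edge of $F[s]$ leaves $C_2$, since such an edge would force $e$. No vertex of $C_2$ has $t(v)\ge\theta(e)$. Thus all $s$-ports of $C$ lie in $C_1$, and induction applies again. $\square$

*Proof (Lemma 4).* In (a), both vertices are $s$-ports of their common cluster, so Lemma 3 applies.

For (b), fix a time $\tau$ and contract every cluster. Clusters are connected in $M$, so the edges of $F$ between clusters form a forest $\widetilde F$.

No inactive cluster $C$ has degree 1 in $\widetilde F$. To see this, suppose that some edge of $F$ leaves $C$. The first edge $e$ of $M$ leaving $C$ has $K(e)=C$. It equals or is forced by the given edge, so $e\in F$. Since $e$ is not a link, it is forced by another edge of $F$, which also leaves $C$.

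Consequently, every component of $\widetilde F$ with an edge contains an active cluster. In a component with $a\ge1$ active clusters, their degrees sum to at most $2a-2$. By Lemma 3, all active vertices in one component of $\widetilde F$ are connected in $F$. So at least $k(\tau)$ components of $\widetilde F$ contain an active cluster, where $k(\tau)$ counts the components of $F$ with an active vertex.

If there are $n(\tau)$ active clusters, their total degree is therefore at most $2n(\tau)-2k(\tau)$. Integrating and using (3.1) gives $c(F)\le2Y(G,t)-w_t(F)$. $\square$

*Proof (Lemma 5).* We prove by induction over events that, up to time $\tau_g$, we have $d'_v\le d_v$ for all $v$, with equality whenever the cluster of $v$ in $\mathsf{GW}(\mathcal D)$ is disjoint from $g$.

Suppose that this holds at time $\tau$. The inequality implies that the primed clusters refine the original ones. The equality then implies that an original cluster disjoint from $g$ is also a primed cluster. Such a cluster separates the same groups in both runs, so it is active in both or in neither. If $\tau<\tau_g$, every original cluster meeting $g$ is active. Clusters only grow, so the assertion persists up to and including the next event. This proves (a) and (b).

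For (c), let $\tau<\min(\tau_h,\tau_g)$. The group $h$ meets two original clusters at time $\tau$, and hence two primed clusters. $\square$

*Proof (Lemma 12).* Let $P$ be a shortest path between $a$ and $b$, and let $s=c(P)/2$. Suppose that $a$ and $b$ are in different clusters at time $s$. Throughout $[0,s)$ their clusters are distinct and active, and some edge of $P$ leaves each. So the integrals in (3.1), restricted to $[0,s)$ and summed over $P$, total at least $2s=c(P)$. But each is at most $c_e$, and strictly less for an edge of $P$ whose ends are in different clusters at time $s$. This contradiction proves the first claim.

For the second claim, let $T$ be a tree of a feasible forest that contains at least one pair. Let $\{a,b\}$ be a pair in $T$ of largest distance $2s$, and let $P$ be its path in $T$. Let $n_T(\tau)$ count the clusters containing an active vertex of $T$. It is zero for $\tau\ge s$.

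Give weight $1/2$ to the edges of $P$ and weight $1$ to the other edges of $T$. If $n_T(\tau)\ge2$, some edge of $T$ leaves each counted cluster. The weight leaving such a cluster is at least 1, unless exactly one edge of $T$ leaves it and this edge is on $P$. In that case the weight is $1/2$ and the cluster contains $a$ or $b$, so there are at most two exceptions. The total weight leaving the counted clusters is thus at least $n_T(\tau)-1$. This bound is trivial when $n_T(\tau)\le1$. By (3.1),

$$\int_0^s n_T(\tau)\,d\tau\le s+c(T)-c(P)/2\le c(T).$$

Every active cluster is counted for some tree $T$, so summing over the trees finishes the proof. $\square$
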